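\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{On the Polynomial-Time Convergence of Policy Gradient under a Perturbed Hadamard Parameterization with Linear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
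\maketitle

\begin{abstract}
Policy gradient is studied for policies built from sums of squares of linear functions of features. Each square carries a small random linear perturbation, drawn once before training. With polynomially many squares, an inverse-polynomial constant step size and a quadratic normalization penalty, we show that plain gradient ascent attains the guarantee of conservative policy iteration in polynomially many iterations. The bound assumes bounded features and a bounded concentrability coefficient. It has no further dependence on the number of states, contains no trajectory-dependent constant, and allows sampled gradients. With one-hot features and exact gradients, the convergence is linear after a burn-in that is polynomial in the problem parameters and the inverse advantage gap. These results come from a general theorem: with high probability, a single draw makes gradient ascent reach an approximate first-order optimal point in polynomial time, \emph{simultaneously for all} objectives of given smoothness on the unit-trace positive semidefinite matrices. The proof combines level repulsion with a sum rule for time-varying power iterations. The degrees of the polynomials are large.
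\end{abstract}

\section{Introduction}

Reinforcement learning (RL) deals with an agent that acts repeatedly in a random environment. The usual model is a Markov decision process (MDP) $(\calS,\calA,P,r,\gamma,\mu)$, with transition kernel $P$, reward $r$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu$. We take the state space $\calS$ and the action space $\calA$ to be finite, but $\calS$ may be arbitrarily large. The values of a stationary policy $\pi$ are
\[
V^\pi(s)=\E\Big\{\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\pi\Big\},\qquad
Q^\pi(s,a)=r(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}\{V^\pi(s')\},
\]
and the task is to maximize $V^\pi(\mu)=\E_{s\sim\mu}\{V^\pi(s)\}$.

Policy gradient (PG) runs gradient ascent over the parameters of a policy $\pi_\theta$, and its speed depends heavily on the parameterization. Under softmax it can need exponentially many iterations \cite{LWCC}. An alternative is the Hadamard parameterization
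\begin{equation}\label{eq:had}
\pi_\theta(a|s)=\theta_{s,a}^2/\|\theta_s\|_2^2,
\end{equation}
which is the escort transform of \cite{Mei} with exponent two.

\subsection{Motivation}

Liu, Chen and Wei \cite{LCW} proved that Hadamard PG with a constant step size converges at an $O(1/k)$ rate, and linearly after a burn-in. Both the sublinear bound and the burn-in scale with the inverse of the smallest probability that the iterates ever put on the optimal actions of a state. Their analysis shows that this number is positive but does not bound it, so it gives no polynomial iteration complexity. It is also limited to tabular policies and exact gradients, and they name function approximation and sampling as open directions.

We address the three issues together, for an overparameterized and slightly perturbed version of \eqref{eq:had}. The starting point is the form of the update in \cite{LCW}. It multiplies $\theta$ by the identity plus a matrix of weighted advantages, so it is a power iteration with a moving matrix. The parameters stay bounded. If the iteration could be shown to grow at the rate of the \emph{current} top eigenvalue, that eigenvalue would therefore have to become small quickly, and this means near optimality.

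For \eqref{eq:had} the matrices are diagonal, their eigenvalues cross, and their product grows only as fast as the best fixed coordinate. We show that a small fixed perturbation removes the crossings, and that this restores the full growth rate for a constant fraction of the squares.

\subsection{Main contributions and related work}

Our main result, Theorem~\ref{thm:general}, concerns any smooth and possibly nonconcave function $F$ on
\[
\calX=\{X\in\R^{n\times n}:X\succeq0,\ \tr X=1\}.
\]
Write $X$ as a normalized sum of polynomially many squares $x_jx_j^\top$ with $x_j=R_j\theta_j$, where the $R_j$ are fixed random matrices close to the identity. Gradient ascent in $\theta$, with a small constant step size, then reaches Frank--Wolfe gap $\eps$ in polynomially many iterations. No noise is injected. Moreover, one draw serves all objectives of the given smoothness, including those chosen after the draw has been seen.

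Theorem~\ref{thm:rl} applies this to PG with linear features and exact or sampled gradients. Theorem~\ref{thm:linear} gives a linear rate with an explicit burn-in for one-hot features. Table~\ref{tab} lists what is gained over \cite{LCW} and what it costs. We make no claim about the unperturbed algorithm of \cite{LCW}.

\begin{table}[ht!]
\centering
\caption{Comparison with \cite{LCW}.}\label{tab}
\smallskip
{\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\hline
 & \cite{LCW} & \textbf{this paper}\\\hline
Policies & tabular, one square & linear features, polynomially many perturbed squares\\
Normalization & projection or rescaling at each state & quadratic penalty\\
Iteration bound & depends on the trajectory & polynomial in the problem parameters\\
Gradients & exact & exact or sampled\\
Step size & of order $(1-\gamma)^2$ & inverse polynomial, depends on the accuracy\\\hline
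\end{tabular}}
\end{table}

\paragraph{Convergence of PG.}
In the tabular setting, polynomial bounds are known for projected PG, natural PG and log-barrier regularization \cite{AKLM,Xiao}, and for Tsallis regularization with a matching parameterization \cite{Labbi}. With function approximation, the global bounds for plain PG in \cite{Yuan} assume gradient domination or a uniformly nondegenerate Fisher matrix. Neural policies are studied in \cite{Wang}, and entropy-regularized softmax policies in \cite{CSS}. The error bound in Theorem~\ref{thm:rl} has the form known for conservative policy iteration and for stationary points in convex policy classes \cite{KL,SG,BR}. What is new is that unconstrained gradient ascent reaches it in polynomial time, without a Fisher condition or an exploration regularizer. Sums of squares are used as models of nonnegative functions in \cite{MBR}.

\paragraph{Squared parameterizations and saddle points.}
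Factoring $X$ into squares is the Burer--Monteiro approach \cite{BM,JBAS}, and the Hadamard parameterization of the simplex \cite{LMY} is its diagonal analogue. Both create saddle points. Randomly initialized gradient descent avoids strict saddles asymptotically \cite{Lee} but can take exponential time to do so \cite{Du}. Accordingly, the polynomial guarantees in \cite{LMY,BBJN} inject noise during the run, as in \cite{Jin}. We know of no earlier polynomial bound for noiseless gradient ascent on such a factorization that covers all smooth objectives.

\paragraph{Origin of the techniques.}
The avoidance of eigenvalue crossings goes back to von Neumann and Wigner \cite{vNW}, and the tracking of a slowly moving eigenvector is the subject of the adiabatic theorem \cite{Kato}. Bounding matrix products from below by complexifying a parameter is an idea of Herman \cite{Herman}. Lemma~\ref{lem:sum} is modeled on the trace formulas that Deift and Killip \cite{DK} used for square-summable potentials. We prove the forms that we need.

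\subsection{More notations and organization}

\paragraph{MDP quantities.}
Let $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$ and $d_\mu^\pi(s)=(1-\gamma)\sum_t\gamma^t\Prob(s_t=s\,|\,s_0\sim\mu,\pi)$, so that $d^\pi_\mu\ge(1-\gamma)\mu$. A star marks the quantities of an optimal policy, and $\calA_s^*$ is the set of optimal actions at $s$. We write $A^\pi(s,\pi')=\sum_a\pi'(a|s)A^\pi(s,a)$.

\paragraph{Matrices.}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. A function $F$ of symmetric matrices that is $C^1$ near $\calX$ is called \emph{$L$-smooth} if
\[
\|\nabla F(X)\|\le L,\qquad\|\nabla F(X)-\nabla F(Y)\|\le L\|X-Y\|_*\qquad(X,Y\in\calX).
\]
Its Frank--Wolfe gap is
\[
\gap_F(X)=\max_{Y\in\calX}\ip{\nabla F(X)}{Y-X}=\lambda_{\max}(\nabla F(X))-\ip{\nabla F(X)}{X}.
\]
The notation $O(\cdot)$ hides absolute constants only.

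\medskip
Section~\ref{sec:main} gives the algorithm and the theorems. Section~\ref{sec:proofs} derives the theorems from several lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:disc} discusses limitations.

\section{Main results}\label{sec:main}

\subsection{Algorithm}

Fix $n\ge2$ and $\sigma\in(0,\frac12]$, and let $\calB=\{R\in\R^{n\times n}:\|R-I\|_F\le\sigma\}$. Given $R_1,\dots,R_m\in\calB$ and a nonzero $\theta=(\theta_1,\dots,\theta_m)\in(\R^n)^m$, put
\[
x_j=R_j\theta_j,\qquad N(\theta)=\sum_{j=1}^m\|x_j\|^2,\qquad X(\theta)=\frac1{N(\theta)}\sum_{j=1}^mx_jx_j^\top\in\calX.
\]
By the chain rule, with $X=X(\theta)$,
\begin{equation}\label{eq:grad}
\nabla_{\theta_j}F(X(\theta))=\frac2{N(\theta)}R_j^\top G(X)R_j\theta_j,\qquad G(X):=\nabla F(X)-\ip{\nabla F(X)}{X}I .
\end{equation}
Thus Algorithm~\ref{alg} with $D^k=\nabla F(X^k)$ is exactly gradient ascent on $F(X(\theta))$. We call this the case of \emph{exact gradients}.

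\begin{algorithm}[ht!]
\caption{Gradient Ascent under Perturbed Hadamard Parameterization}\label{alg}
\KwIn{objective $F$, step size $\eta$, number of squares $m$, radius $\sigma$}
Draw independently $R_j$ uniform on $\calB$ and $u_j$ uniform on the unit sphere, and set $\theta_j^0=u_j/\sqrt m$.

\For{$k=0,1,2,\dots$}{
Set $X^k=X(\theta^k)$, and let $D^k$ be $\nabla F(X^k)$ or a symmetric estimate of it.

For all $j$, set $\theta_j^{k+1}=\theta_j^k+\dfrac{2\eta}{N(\theta^k)}R_j^\top\big(D^k-\ip{D^k}{X^k}I\big)R_j\theta_j^k$.
}
\end{algorithm}

For RL, let $\phi(s,a)\in\R^n$ be features and define
\[
q_X(a|s)=\phi(s,a)^\top X\phi(s,a),\qquad e_X(s)=1-\sum_aq_X(a|s).
\]
So $q_{X(\theta)}(a|s)$ is proportional to $\sum_j\ip{\phi(s,a)}{x_j}^2$, and $e_X(s)$ is the normalization error at $s$. Since the parameters are shared, one cannot project state by state. We use the policy and the objective
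\begin{equation}\label{eq:obj}
\pi_X(a|s)=\frac{q_X(a|s)+e_X(s)^2/|\calA|}{1-e_X(s)+e_X(s)^2},\qquad
F(X)=V^{\pi_X}(\mu)-\beta\,\E_{s\sim\mu}\{e_X(s)^2\}.
\end{equation}
The denominator is at least $3/4$, so $\pi_X$ is always a policy, and $\pi_X=q_X$ wherever $e_X=0$. The penalty takes the place of the sphere constraints in \cite{LCW}. It vanishes whenever $q_X$ is a policy, even a deterministic one. We write $V^k$ for $V^{\pi_{X^k}}$.

\subsection{Theoretical results}

We begin with the result for general objectives.

\begin{theorem}[Polynomial convergence for all smooth objectives]\label{thm:general}
There is an absolute constant $C$ with the following property. Let $0<\eps\le L$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:par}
M=\frac{Cn^3L}{\sigma\eps},\qquad0<\eta\le\frac1{LM^{14}},\qquad T=\Big\lceil\frac{M^{10}}{\eta L}\Big\rceil,\qquad m\ge C\Big(n^2M^{10}T+\log\frac1\delta\Big).
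\end{equation}
Then the draw $(R_j,u_j)_{j\le m}$ is \emph{good}, in the following sense, with probability at least $1-\delta$. For every $L$-smooth $F$ and every run of Algorithm~\ref{alg} with
\begin{equation}\label{eq:err}
\|D^k-\nabla F(X^k)\|\le L/T\qquad(0\le k<T),
\end{equation}
there is $k\le T$ such that
\[
\gap_F(X^k)\le\eps\qquad\text{and}\qquad F(X^T)\ge F(X^k)-\eps .
\]
In particular, $F(X^T)\ge\max_{\calX}F-2\eps$ if $F$ is concave.
\end{theorem}

\begin{remark}
The largest step size allowed gives $T=\lceil M^{24}\rceil$. There is no upper bound on $m$, and the errors in \eqref{eq:err} may be adversarial. Some overparameterization is necessary for a statement that is uniform in $F$. If $m<n$, take a unit vector $v$ orthogonal to all $R_j\theta_j^0$ and let $F(X)=v^\top Xv$. Then the exact iteration never moves, although the gap equals one.
\end{remark}

The RL results use the following assumptions.

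\begin{assumption}[Bounded reward]\label{as:r}
$r(s,a)\in[0,1]$ for all $(s,a)$.
\end{assumption}

\begin{assumption}[Concentrability]\label{as:c}
$d_\mu^\pi(s)\le C_\mu\,\mu(s)$ for all policies $\pi$ and states $s$.
\end{assumption}

\begin{assumption}[Features]\label{as:f}
$\sum_a\phi(s,a)\phi(s,a)^\top\preceq BI$ for all $s$, where $B\ge1$, and the policy class $\Pi=\{q_Y:Y\in\calX,\ e_Y\equiv0\}$ is nonempty.
\end{assumption}

The class $\Pi$ contains every policy of the form $\ip{\phi(s,a)}{x}^2$ with $\|x\|=1$, and all mixtures of such policies. If the features are whitened so that $\E_\mu\sum_a\phi\phi^\top=I$, the condition $\tr Y=1$ follows from $e_Y\equiv0$. As in \cite{SG,BR}, we measure the richness of the class by how well it approximates greedy policies:
\[
\eps_{\rm app}=\sup_\pi\min_{\pi'\in\Pi}\E_{s\sim d_\mu^\pi}\Big\{\max_aA^\pi(s,a)-A^\pi(s,\pi')\Big\},
\]
where the supremum is over all policies.

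\begin{theorem}[Function approximation and sampling]\label{thm:rl}
Let Assumptions~\ref{as:r}--\ref{as:f} hold and let $\eps\in(0,\frac12]$. Put
\[
\beta=\frac{C_\mu}{(1-\gamma)^4\eps},\qquad L=C_1B^2\beta,
\]
where $C_1$ is the absolute constant of Lemma~\ref{lem:F}. Run Algorithm~\ref{alg} on \eqref{eq:obj} with parameters satisfying \eqref{eq:par}. If the draw is good and \eqref{eq:err} holds, then
\begin{equation}\label{eq:rl}
V^*(\mu)-V^T(\mu)\le V^*(\mu)-F(X^T)\le\frac{C_\mu}{1-\gamma}\Big(3\eps+\frac{\eps_{\rm app}}{1-\gamma}\Big).
\end{equation}
If $\gamma=0$, then also $V^T(\mu)\ge\max_{\pi\in\Pi}V^\pi(\mu)-3\eps$, whatever the value of $\eps_{\rm app}$.

With exact gradients these bounds hold at every iteration $k\ge T$. With sampled gradients, \eqref{eq:err} can be ensured with probability $1-\delta$ by using $O(n|\calA|^2T^3/\delta)$ trajectories per iteration, each started from $\mu$ and of expected length $O(1/(1-\gamma))$.
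\end{theorem}

\begin{theorem}[Linear convergence with an explicit burn-in]\label{thm:linear}
Let Assumption~\ref{as:r} hold and let $\tilde\mu=\min_s\mu(s)>0$. Let $\Delta\in(0,1]$ satisfy $A^*(s,a)\le-\Delta$ whenever $a\notin\calA_s^*$. Take $n=|\calS||\calA|$, and let $\phi(s,a)$ be the coordinate vector of $(s,a)$ divided by $\sqrt{\mu(s)}$. Use the parameters of Theorem~\ref{thm:rl} with $B=C_\mu=1/\tilde\mu$ and $\eps=(1-\gamma)\tilde\mu^2\Delta/48$. For a good draw and exact gradients,
\[
V^*(\mu)-V^k(\mu)\le\Big(1-\frac{\eta\Delta}{144}\Big)^{k-T}\qquad\text{for all }k\ge T.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

We collect the lemmas first. Lemma~\ref{lem:pd} is standard, and the others are proved in Section~\ref{sec:lemmas}.

\begin{lemma}[Performance difference \cite{KL}]\label{lem:pd}
For any policies $\pi,\pi'$, one has $V^{\pi'}(\mu)-V^\pi(\mu)=\frac1{1-\gamma}\E_{s\sim d_\mu^{\pi'}}\{A^\pi(s,\pi')\}$.
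\end{lemma}

Set $C_0=1200$ and $h=C_0L\eta$. The update can be written as the power iteration
\begin{equation}\label{eq:power}
\theta_j^{k+1}=(I+hR_j^\top H_kR_j)\theta_j^k,\qquad H_k=\frac{2\big(D^k-\ip{D^k}{X^k}I\big)}{C_0L\,N(\theta^k)} .
\end{equation}
The first $T$ steps do not use $D^T$, so we may take $D^T=\nabla F(X^T)$. Let $g^k$ be the exact gradient \eqref{eq:grad} at $\theta^k$.

\begin{lemma}[One-step estimates]\label{lem:step}
Let $F$ be $L$-smooth, $h\le1$ and $T\ge1/(\eta L)$, and assume \eqref{eq:err}. Then $\|\theta^k\|^2\le2$ and $F(X^T)\ge F(X^k)-L/T$ for $k\le T$, and
\begin{equation}\label{eq:adm}
\max_{k\le T}\|H_k\|\le\frac14,\qquad\max_{k<T}\|H_{k+1}-H_k\|\le h,\qquad\sum_{k<T}\|H_{k+1}-H_k\|^2\le h .
\end{equation}
With exact gradients, $\|\theta^k\|^2\le2$ and $F(X^{k+1})\ge F(X^k)+\frac\eta2\|g^k\|^2$ for all $k\ge0$.
\end{lemma}

\begin{lemma}[Sum rule]\label{lem:sum}
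Let $S_0,\dots,S_T$ be real symmetric matrices of norm at most one. Let $\lambda_k$ be the largest eigenvalue of $S_k$, and let $\kappa_k>0$ be its distance to the second largest, counted with multiplicity. Suppose that $\tau_k:=\|S_{k+1}-S_k\|\le\kappa_k^2/27$ for $k<T$. For $0<z<1$ define
\[
\calR(z)=\sum_{k<T}\log(1+z\lambda_k)-\log\big\|(I+zS_{T-1})\cdots(I+zS_0)\big\|\ \ge0 .
\]
Then, for every $0<h\le1/6$,
\[
\int_h^{3h/2}\calR(z)\,dz\le16000\sum_{k<T}\frac{\tau_k^2}{\kappa_k^3}.
\]
\end{lemma}

Put $\rho=\sigma/(8n^3)$ and $\calB'=\{R:\|R-I\|_F\le\sigma(1-\frac1{4n^2})\}$. Matrices in $\calB$ have singular values in $[\frac12,\frac32]$. A uniform $R\in\calB$ lies in $\calB'$ with probability $(1-\frac1{4n^2})^{n^2}\ge\frac34$. Since $\|R\|_F\le\frac32\sqrt n$,
\begin{equation}\label{eq:room}
R\in\calB',\quad\|J-I\|\le\rho\quad\Longrightarrow\quad RJ\in\calB .
\end{equation}

\begin{lemma}[Level repulsion]\label{lem:rep}
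Let $H$ be symmetric with $\lambda_{\max}(H)>0$, let $R$ be uniform on $\calB$, and let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $R^\top HR$. Then, for all $x>0$,
\[
\Prob(R\in\calB',\ \ell_1-\ell_2\le x\ell_1)\le16(x/\rho)^2 .
\]
\end{lemma}

Given $\lambda\in(0,1]$, call a sequence of symmetric matrices $H_0,\dots,H_T$ \emph{admissible} if it satisfies \eqref{eq:adm} and $\lambda_{\max}(H_k)\ge4\lambda$ for all $k\le T$. Write
\[
\Phi_R(H)=(I+hR^\top H_{T-1}R)\cdots(I+hR^\top H_0R).
\]

\begin{lemma}[Growth along a fixed sequence]\label{lem:grow}
There is an absolute constant $C_2$ with the following property. Let $\nu=\rho\lambda$ and $t=hT$, and suppose that $t\ge C_2\nu^{-10}$ and $ht\le\nu^4/C_2$. Let $R$ and $u$ be independent and uniform on $\calB$ and on the unit sphere. Then every deterministic admissible sequence satisfies $\Prob(\|\Phi_R(H)u\|\ge21)\ge1/48$.
\end{lemma}

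\begin{lemma}[The RL objective]\label{lem:F}
Under Assumptions~\ref{as:r}--\ref{as:f}, with $\beta$ as in Theorem~\ref{thm:rl}, the function \eqref{eq:obj} is $C_1B^2\beta$-smooth for an absolute constant $C_1\ge1$. Let $X,Y\in\calX$ with $\pi'=q_Y\in\Pi$. Write $\pi=\pi_X$, $e=e_X$ and $p(X)=\beta\,\E_\mu\{e^2\}$, and let $\bar\pi$ be the uniform policy. Then
\begin{align}
\ip{\nabla F(X)}{Y-X}&=\frac1{1-\gamma}\E_{s\sim d_\mu^\pi}\Big\{\frac{A^\pi(s,\pi')-e^2A^\pi(s,\bar\pi)}{1-e+e^2}\Big\}+2p(X)\label{eq:dir}\\
&\ge\frac1{1-\gamma}\E_{s\sim d_\mu^\pi}\{A^\pi(s,\pi')\}+p(X)-\eps .\label{eq:dir2}
\end{align}
\end{lemma}

\begin{lemma}[Local gradient domination]\label{lem:pl}
In the setting of Theorem~\ref{thm:linear}, let $X\in\calX$ and $E=V^*(\mu)-F(X)$. If $E\le\tilde\mu\Delta/16$, then $\tr(G(X)^2X)\ge\Delta E/16$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:general}}

The matrices $H_k$ depend on the draw, so Lemma~\ref{lem:grow} does not apply to them directly. However, they consist of at most $n^2(T+1)$ numbers, however large $m$ is. We can therefore control all admissible sequences at once.

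\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\lambda=\eps/(18C_0L)$. Then $\nu M=C/(144C_0)$, $C_0M^{10}\le t\le2C_0M^{10}$ and $ht\le2C_0^2M^{-4}$. For $C$ large, the hypotheses of Lemmas~\ref{lem:step} and \ref{lem:grow} hold, and $L/T\le\eps/4$.

Equip sequences with the norm $\max_k\|H_k\|$, and take a maximal $e^{-3t}$-separated subset $\mathcal N$ of the admissible ones. Comparing volumes gives $|\mathcal N|\le\exp(3tn^2(T+1))$. Each factor of $\Phi_R$ has norm at most $1+h$. By telescoping, admissible sequences at distance at most $e^{-3t}$ satisfy
\begin{equation}\label{eq:net}
\|\Phi_R(H)-\Phi_R(H')\|\le\tfrac94\,t\,e^{t}e^{-3t}\le1\qquad(R\in\calB).
\end{equation}

Fix $H\in\mathcal N$. By Lemma~\ref{lem:grow} and the Chernoff bound, at least $m/96$ indices $j$ satisfy $\|\Phi_{R_j}(H)u_j\|\ge21$, except with probability $e^{-m/384}$. For $C$ large, \eqref{eq:par} gives $|\mathcal N|e^{-m/384}\le\delta$. In view of \eqref{eq:net}, with probability at least $1-\delta$,
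\begin{equation}\label{eq:good}
\frac1m\sum_{j=1}^m\|\Phi_{R_j}(H)u_j\|^2\ge\frac{20^2}{96}>2\qquad\text{for every admissible }H.
\end{equation}
This event does not involve $F$.

Assume \eqref{eq:good}, and suppose that a run has $\gap_F(X^k)>\eps$ for all $k\le T$. By \eqref{eq:err}, the matrix $D^k-\ip{D^k}{X^k}I$ has an eigenvalue at least $\eps-2L/T\ge\eps/2$. Also $N(\theta^k)\le\frac94\|\theta^k\|^2\le\frac92$, so $\lambda_{\max}(H_k)\ge4\lambda$. By Lemma~\ref{lem:step}, the sequence $(H_k)$ is admissible. By \eqref{eq:power}, the left side of \eqref{eq:good} equals $\|\theta^T\|^2\le2$, a contradiction.

The bound on $F(X^T)$ is part of Lemma~\ref{lem:step}. For concave $F$, use $\max_\calX F-F(X^k)\le\gap_F(X^k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rl}}

A small gap means that no policy in $\Pi$ has a large average advantage. From there we argue as for conservative policy iteration \cite{KL}.

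\begin{proof}[Proof of Theorem~\ref{thm:rl}]
Let $k$ be the index given by Theorem~\ref{thm:general}, and put $\pi=\pi_{X^k}$. By \eqref{eq:dir2},
\begin{equation}\label{eq:cpi}
\frac1{1-\gamma}\E_{d_\mu^\pi}\{A^\pi(s,\pi')\}+p(X^k)\le2\eps\qquad\text{for all }\pi'\in\Pi .
\end{equation}
We have $\max_aA^\pi(s,a)\ge0$, $d_\mu^*\le\frac{C_\mu}{1-\gamma}d_\mu^\pi$ and $C_\mu\ge1$. Hence Lemma~\ref{lem:pd} gives
\[
V^*(\mu)-F(X^k)\le\frac{C_\mu}{1-\gamma}\Big(\frac1{1-\gamma}\E_{d_\mu^\pi}\{\max_aA^\pi(s,a)\}+p(X^k)\Big)\le\frac{C_\mu}{1-\gamma}\Big(2\eps+\frac{\eps_{\rm app}}{1-\gamma}\Big).
\]
When $\gamma=0$, \eqref{eq:cpi} reads $V^{\pi'}(\mu)-F(X^k)\le2\eps$. Both claims now follow from $V^T(\mu)\ge F(X^T)\ge F(X^k)-\eps$. With exact gradients $F$ never decreases, so the bounds persist.

For sampling, draw $s\sim d_\mu^\pi$ by stopping a trajectory of the current policy with probability $1-\gamma$ at each step. Take a uniform action $a$ there, and let $\widehat Q$ be the undiscounted return of a continuation stopped in the same way. Then $\E\{\widehat Q\,|\,s,a\}=Q^\pi(s,a)$ and $\E\{\widehat Q^2\}\le2/(1-\gamma)^2$. With $s'\sim\mu$, the policy gradient theorem shows that
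\[
\frac{|\calA|\,\widehat Q}{1-\gamma}\nabla_X\pi_X(a|s)-\beta\,\nabla_X\big(e_X(s')^2\big)
\]
is unbiased for $\nabla F(X)$. By the derivative bounds in Section~\ref{sec:F}, its squared Frobenius norm has mean $O(n|\calA|^2L^2)$. Average $O(n|\calA|^2T^3/\delta)$ independent copies. By Chebyshev's inequality, conditionally on the past, the error exceeds $L/T$ with probability at most $\delta/T$. A union bound over the iterations finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
Assumptions~\ref{as:c} and \ref{as:f} hold with the stated constants. Every policy $\pi'$ equals $q_Y$ for the diagonal matrix $Y$ with entries $\mu(s)\pi'(a|s)$, so $\eps_{\rm app}=0$. Let $E_k=V^*(\mu)-F(X^k)$. By \eqref{eq:rl}, $E_k\le\tilde\mu\Delta/16$ for all $k\ge T$. For these $k$, \eqref{eq:grad} and Lemma~\ref{lem:pl} give
\[
\|g^k\|^2\ge\frac{\tr(G(X^k)^2X^k)}{N(\theta^k)}\ge\frac{\Delta E_k}{72}.
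\]
Thus $E_{k+1}\le(1-\eta\Delta/144)E_k$ by Lemma~\ref{lem:step}. Finally, $V^*(\mu)-V^k(\mu)\le E_k$ and $E_T\le1$.
\end{proof}

\section{Proofs of technical lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $\bar H(\theta)=2G(X(\theta))/N(\theta)$, and let $g(\theta)$ be the gradient \eqref{eq:grad}. On the shell $1\le\|\theta\|\le2$ we have $N\ge\frac14$. There the derivative of $X(\theta)$ has norm at most $6$ as a map into the nuclear norm, and that of $1/N$ has norm at most $24$. Moreover $\|G\|\le2L$, and $G$ is $3L$-Lipschitz. It follows that $\|\bar H\|\le16L$ and $\|g\|\le12L$. Along segments in the shell, $\bar H$ is $240L$-Lipschitz, and $g$ has Lipschitz constant at most $\frac94(2\cdot240+16)L\le C_0L$.

Let $\xi\le L/T$ bound the errors in \eqref{eq:err}, and write $\theta^{k+1}=\theta^k+\eta\hat g^k$. When $\|\theta^k\|\ge1$, the same estimates applied to the error matrix give
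\[
\|\hat g^k-g^k\|\le12\xi,\qquad\|C_0LH_k-\bar H(\theta^k)\|\le16\xi .
\]
In particular $\|\hat g^k\|\le24L$ and $\|H_k\|\le\frac14$. Since $\ip{H_k}{X^k}=0$, the direction $\hat g^k$ is orthogonal to $\theta^k$, just as in \cite{LCW}. So $\|\theta^k\|$ never decreases.

Suppose that $\|\theta^i\|^2\le2$ for $i\le k$, where $k<T$. Then the steps $i\le k$ stay in the shell, and $h\le1$ gives
\begin{equation}\label{eq:asc}
F(X^{i+1})-F(X^i)\ge\eta\ip{g^i}{\hat g^i}-\frac\eta2\|\hat g^i\|^2\ge\frac\eta2\|g^i\|^2-72\eta\xi^2 .
\end{equation}
The function $F$ varies by at most $2L$ on $\calX$, and $144\eta T\xi^2\le L/T$. Hence $\eta\sum_{i\le k}\|g^i\|^2\le5L$ and $\eta\sum_{i\le k}\|\hat g^i\|^2\le12L$. By orthogonality, $\|\theta^{k+1}\|^2\le1+12L\eta\le2$, which closes the induction. If $\xi=0$, it runs for all $k$.

Summing \eqref{eq:asc} gives $F(X^T)\ge F(X^k)-L/T$. Finally, $\|H_{k+1}-H_k\|\le\eta\|\hat g^k\|+1/T$ and $1/T\le L\eta$. So each increment is at most $25L\eta\le h$, and their squares sum to at most $24L\eta+2/T\le h$.\qed

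\subsection{Proof of Lemma~\ref{lem:sum}}

When $z$ is near $h$, the matrices may move much faster than the iteration can follow. We first treat $z=\frac12$, where it does follow, and then transfer the estimate to small $z$ by complex analysis.

Choose unit top eigenvectors $v_k$ of $S_k$ with $\ip{v_k}{v_{k+1}}\ge0$. Substitute $z=1/(1+w)$, and define for $\operatorname{Re}w>0$
\[
U_k(w)=\frac{I+zS_k}{1+z\lambda_k}=\frac{(w+1)I+S_k}{w+1+\lambda_k},\qquad f(w)=v_T^\top U_{T-1}(w)\cdots U_0(w)\,v_0 .
\]
Every eigenvalue $\ell$ of $S_k$ satisfies $0\le1+\ell\le1+\lambda_k$, so $\|U_k(w)\|\le1$. Thus $f$ is holomorphic with $|f|\le1$ on the right half-plane. For real $w>0$, we have $\calR(z)\le-\log|f(w)|$. Put $\Sigma=\sum_{k<T}\tau_k^2/\kappa_k^3$.

\paragraph{Bounding $f(1)$.}
Let $\vartheta_k$ be the angle between $v_k$ and $v_{k+1}$, and let $\alpha_k=\tan\vartheta_k$. Then
\[
\kappa_k\sin\vartheta_k\le\|(\lambda_kI-S_k)v_{k+1}\|\le|\lambda_k-\lambda_{k+1}|+\tau_k\le2\tau_k .
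\]
As $\kappa_k\le2$, this gives $\sin\vartheta_k\le\frac4{27}$ and $\alpha_k\le3\tau_k/\kappa_k\le\kappa_k/9<\frac13$. Therefore $\mathcal E:=\sum_{k<T}\alpha_k^2/\kappa_k\le9\Sigma$.

Let $y_0=v_0$, $y_{k+1}=U_k(1)y_k$ and $c_k=\ip{v_k}{y_k}$, so that $f(1)=c_T$. Let $\omega_k$ be the tangent of the angle between $y_k$ and $v_k$. We show by induction that $c_k>0$ and $\omega_k\le1$.

The matrix $U_k(1)$ fixes $v_k$ and has norm at most $1-\kappa_k/3$ on $v_k^\perp$. So the angle between $y_{k+1}$ and $v_k$ has tangent $\omega'\le(1-\kappa_k/3)\omega_k$. Consequently
\begin{equation}\label{eq:track}
\frac{c_{k+1}}{c_k}\ge(1-\alpha_k\omega_k)\cos\vartheta_k>0,\qquad
\omega_{k+1}\le\frac{\omega'+\alpha_k}{1-\omega'\alpha_k}\le\Big(1-\frac{\kappa_k}3\Big)\omega_k+3\alpha_k\le1 .
\end{equation}
By convexity, $\omega_{k+1}^2\le(1-\kappa_k/3)\omega_k^2+27\alpha_k^2/\kappa_k$. Summing from $\omega_0=0$ gives $\sum_{k<T}\kappa_k\omega_k^2\le81\mathcal E$, and the Cauchy--Schwarz inequality gives $\sum_{k<T}\alpha_k\omega_k\le9\mathcal E$. The first part of \eqref{eq:track} now yields
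\begin{equation}\label{eq:f1}
-\log f(1)\le\sum_{k<T}\Big(\frac{\alpha_k^2}2+\frac32\alpha_k\omega_k\Big)\le15\mathcal E\le135\Sigma .
\end{equation}

\paragraph{Passing to small step sizes.}
We claim that, for every $w_0\ge1$,
\begin{equation}\label{eq:harn}
\int_{w_0}^{2w_0}-\log|f(x)|\,dx\le200\,w_0^2\,\big(-\log f(1)\big).
\end{equation}
The function $f$ is rational and not identically zero. Dividing by the Blaschke product of its zeros $\zeta$ in the half-plane, we get
\[
-\log|f(w)|=\chi(w)+\sum_\zeta\Gamma(w,\zeta),\qquad\Gamma(w,\zeta)=\log\frac{|w+\bar\zeta|}{|w-\zeta|},
\]
where $\chi$ is harmonic and nonnegative. It suffices to prove \eqref{eq:harn} for each term. Harnack's inequality gives $\chi(x)\le x\chi(1)$ for $x\ge1$, which settles the first one.

For a zero $\zeta$ with real part $b>0$, the identity $|x+\bar\zeta|^2-|x-\zeta|^2=4xb$ gives
\[
\Gamma(x,\zeta)\le\frac{2xb}{|x-\zeta|^2},\qquad\Gamma(1,\zeta)\ge\frac{2b}{(1+|\zeta|)^2}.
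\]
Let $x\in[w_0,2w_0]$. If $|\zeta|\ge4w_0$ or $b\le w_0/2$, then $1+|\zeta|\le10|x-\zeta|$, so $\Gamma(x,\zeta)\le200w_0\Gamma(1,\zeta)$. In the remaining case $\Gamma(1,\zeta)\ge1/(25w_0)$, and
\[
\int_{w_0}^{2w_0}\Gamma(x,\zeta)\,dx\le\int_{w_0}^{2w_0}\log\frac{6w_0}{|x-b|}\,dx\le w_0(1+\log12)\le100w_0^2\,\Gamma(1,\zeta).
\]
This proves \eqref{eq:harn}.

Take $w_0=1/(2h)$. For $z\in[h,3h/2]$ we have $w\in[w_0,2w_0]$ and $|dz/dw|=z^2\le\frac94h^2$. By \eqref{eq:f1} and \eqref{eq:harn}, the integral in the lemma is at most $\frac9{16}\cdot200\cdot135\,\Sigma\le16000\,\Sigma$.\qed

\subsection{Proof of Lemma~\ref{lem:rep}}

Every $R\in\calB$ is invertible, so $\ell_1>0$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $S=R^\top HR$. For $s\ge0$, replacing $R$ by
\[
\Psi_s(R)=R\big(I+(e^s-1)v_1v_1^\top\big)
\]
multiplies $\ell_1$ by $e^{2s}$ and leaves the other eigenvalues and all the $v_i$ unchanged. In particular, the semialgebraic set $\{R\in\calB:\ell_1=\ell_2\}$ has empty interior and hence measure zero.

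On the open set where $\ell_1$ is simple and positive, $\Psi_s$ is the flow of the smooth vector field $R\mapsto Rv_1v_1^\top$. We compute its divergence. Put $J_i=v_iv_1^\top+v_1v_i^\top$. A variation $\dot R$ of $R$ gives $v_i^\top\dot Sv_1=\ip{\dot R}{HRJ_i}$. By first-order perturbation of the top eigenvector, the derivative of the field is
\[
\dot R\ \longmapsto\ \dot Rv_1v_1^\top+\sum_{i\ge2}\frac{\ip{\dot R}{HRJ_i}}{\ell_1-\ell_i}\,RJ_i .
\]
Since $\ip{RJ_i}{HRJ_i}=\tr(J_iSJ_i)=\ell_1+\ell_i$, its trace is
\[
n+\sum_{i\ge2}\frac{\ell_1+\ell_i}{\ell_1-\ell_i}=1+\sum_{i\ge2}\frac{2\ell_1}{\ell_1-\ell_i}.
\]
By Liouville's formula, the injective map $\Psi_s$ has Jacobian determinant
\begin{equation}\label{eq:jac}
e^s\prod_{i\ge2}\frac{e^{2s}\ell_1-\ell_i}{\ell_1-\ell_i}\ \ge\ \frac{2s\,\ell_1}{\ell_1-\ell_2}.
\end{equation}

We may assume $x\le\rho/4$. Let $\Omega=\{R\in\calB':0<\ell_1-\ell_2\le x\ell_1\}$. On $\Omega$ we have $\ell_2>0$ and $\log(\ell_1/\ell_2)\in(0,2x]$. Let $1\le j\le K:=\lfloor\rho/(2x)\rfloor$. The set $\Psi_{jx}(\Omega)$ lies in $\calB$ by \eqref{eq:room}. On it, $\log(\ell_1/\ell_2)\in(2jx,2(j+1)x]$, so these $K$ sets are disjoint. By \eqref{eq:jac}, the $j$-th has volume at least $2j\operatorname{vol}(\Omega)$. Hence $K(K+1)\Prob(\Omega)\le1$, and $K\ge\rho/(4x)$ gives the claim.\qed

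\subsection{Proof of Lemma~\ref{lem:grow}}

Let $S_k=R^\top H_kR$, and use the notation of Lemma~\ref{lem:sum}. Then $\|S_k\|\le1$, $\lambda_k\ge\lambda$ and $\tau_k\le\frac94\|H_{k+1}-H_k\|$. Lemma~\ref{lem:rep} gives
\begin{equation}\label{eq:tail}
\Prob(R\in\calB',\ \kappa_k\le x)\le16(x/\nu)^2 .
\end{equation}

\paragraph{The gap stays open.}
By \eqref{eq:adm}, $\sum_{k<T}\|H_{k+1}-H_k\|\le\sqrt{Th}=\sqrt t$. Let $\kappa_*=10^{-4}\nu^2/\sqrt t$. Choosing greedily, we find at most $1+\sqrt t/\kappa_*$ of the matrices such that every $H_k$ is within $\kappa_*$ of one of them. Changing $H_k$ by $\kappa_*$ changes the gap by at most $\frac92\kappa_*$. So \eqref{eq:tail} gives
\[
\Prob\Big(R\in\calB',\ \min_k\kappa_k\le\kappa_*\Big)\le\Big(1+\frac{\sqrt t}{\kappa_*}\Big)\frac{576\kappa_*^2}{\nu^2}\le\frac18 .
\]
It also gives
\[
\E\big\{\kappa_k^{-3}\mathbf 1[R\in\calB',\ \kappa_k>\kappa_*]\big\}\le\int_{\kappa_*}^\infty\frac3{x^4}\cdot\frac{16x^2}{\nu^2}\,dx=\frac{48}{\nu^2\kappa_*}.
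\]
Combine this with \eqref{eq:adm} and Markov's inequality. We obtain a set $\mathcal G\subset\calB'$, of probability at least $\frac34-\frac18-\frac18=\frac12$, on which
\[
\min_k\kappa_k>\kappa_*,\qquad\sum_{k<T}\frac{\tau_k^2}{\kappa_k^3}=O\Big(\frac{h\sqrt t}{\nu^4}\Big).
\]

\paragraph{Applying the sum rule.}
For $C_2$ large, $h\le1/6$ and $\tau_k\le3h\le3\nu^4/(C_2t)\le\kappa_*^2/27$. Thus Lemma~\ref{lem:sum} applies to every $R\in\mathcal G$. Since $\calR\ge0$, the average of $\calR(sh)$ over $s\in[1,1+\rho]$ is
\[
O\Big(\frac{\sqrt t}{\rho\nu^4}\Big)=O\Big(\frac{\lambda\sqrt t}{\nu^5}\Big),
\]
which is at most $\lambda t/8$ because $t\ge C_2\nu^{-10}$. So $\calR(sh)\le\lambda t/4$ for at least half of these $s$.

Multiplying the step size by $s$ is the same as multiplying $R$ by $\sqrt s$, and $\sum_{k<T}\log(1+sh\lambda_k)\ge\lambda t/2$. For such $s$ we therefore have
\begin{equation}\label{eq:big}
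\|\Phi_{\sqrt sR}(H)\|\ge e^{\lambda t/4}.
\end{equation}
By Fubini's theorem, there is one $s$ for which the set of $R\in\mathcal G$ satisfying \eqref{eq:big} has probability at least $\frac14$. The map $R\mapsto\sqrt sR$ does not decrease volume, and it sends $\calB'$ into $\calB$ by \eqref{eq:room}. Hence $\Prob(\|\Phi_R(H)\|\ge e^{\lambda t/4})\ge\frac14$.

For a unit vector $v$, one has $\E\ip uv^2=1/n$ and $\E\ip uv^4\le3/n^2$. The Paley--Zygmund inequality gives $\Prob(\ip uv^2\ge\frac1{2n})\ge\frac1{12}$. Apply this, conditionally on $R$, to a top right singular vector of $\Phi_R(H)$. Since $\lambda t\ge C_2\nu^{-9}\ge C_2n$, we have $e^{\lambda t/4}/\sqrt{2n}\ge21$ for $C_2$ large.\qed

\subsection{Proof of Lemma~\ref{lem:F}}\label{sec:F}

For a symmetric direction $U$, Assumption~\ref{as:f} gives $\sum_a|\phi(s,a)^\top U\phi(s,a)|\le B\|U\|_*$. At a fixed state, $\pi=y/W$ with $y=q+e^2\bar\pi$ and $W=\|y\|_1=1-e+e^2\ge\frac34$. In the $\ell_1$ norm, the first two derivatives of $y$ and $W$ with respect to $q$ are at most $1+2|e|$ and $2$, and both are $O(W)$. So the first two derivatives of $\pi_X(\cdot|s)$ with respect to $X$ are $O(B)$ and $O(B^2)$.

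Differentiating $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$ bounds its first two derivatives by $(1-\gamma)^{-2}$ and $2(1-\gamma)^{-3}$, when policy directions are measured by $\max_s\|\cdot\|_1$. As $|e|\le B$, the first two derivatives of the penalty are at most $2\beta B^2$. Since $\beta\ge(1-\gamma)^{-3}$, the function $F$ is $O(B^2\beta)$-smooth.

In the direction $Y-X$ we have $\dot q=\pi'-q$ and $\dot e=-e$, so $\dot y=\pi'-y-e^2\bar\pi$. The vector $y$ is orthogonal to $A^\pi(s,\cdot)$. Therefore
\[
\sum_a\dot\pi(a|s)A^\pi(s,a)=\frac{A^\pi(s,\pi')-e^2A^\pi(s,\bar\pi)}W .
\]
The derivative of the penalty is $-2p(X)$, and the policy gradient theorem gives \eqref{eq:dir}.

Next, $|A^\pi|\le\frac1{1-\gamma}$, and $|1-e|+|e|\le2W$ for all $e\le1$. So the last display differs from $A^\pi(s,\pi')$ by at most
\[
\frac{|e-e^2|+e^2}{(1-\gamma)W}\le\frac{2|e|}{1-\gamma}.
\]
By Assumption~\ref{as:c},
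\[
\frac{2\,\E_{d_\mu^\pi}|e|}{(1-\gamma)^2}\le\frac{2\sqrt{C_\mu\E_\mu\{e^2\}}}{(1-\gamma)^2}\le\beta\,\E_\mu\{e^2\}+\frac{C_\mu}{\beta(1-\gamma)^4}=p(X)+\eps .
\]
This proves \eqref{eq:dir2}.\qed

\subsection{Proof of Lemma~\ref{lem:pl}}

Keep the notation of Section~\ref{sec:F}. Let $b_s^\pi$ and $b_s$ be the masses of $\pi(\cdot|s)$ and $q(\cdot|s)$ outside $\calA_s^*$. Put $c_s=-A^*(s,\pi)\ge\Delta b_s^\pi$. By Lemma~\ref{lem:pd},
\[
E_V:=V^*(\mu)-V^\pi(\mu)=\frac1{1-\gamma}\E_{d_\mu^\pi}\{c_s\}\ge\Delta\,\E_\mu\{b_s^\pi\},\qquad E=E_V+p(X).
\]
The hypothesis therefore gives, at every state,
\[
0\le Q^*-Q^\pi\le\tfrac\Delta{16},\qquad b_s^\pi\le\tfrac1{16},\qquad|e|\le\tfrac14,\qquad W\le\tfrac{21}{16},\qquad b_s\le Wb_s^\pi\le\tfrac18 .
\]

As in \cite{LCW}, we compare with the optimal policy obtained by discarding the non-optimal actions:
\[
\psi(a|s)=\frac{q(a|s)\,\mathbf 1[a\in\calA_s^*]}{1-e-b_s}.
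\]
Let $Y$ be diagonal with entries $\mu(s)\psi(a|s)$. The diagonal entries of $X$ are $\mu(s)q(a|s)$. With the convention $0/0=0$,
\begin{equation}\label{eq:chi}
\sum_i\frac{(Y_{ii}-X_{ii})^2}{X_{ii}}=\E_\mu\Big\{b_s+\frac{(e+b_s)^2}{1-e-b_s}\Big\}\le\E_\mu\{2b_s^\pi+4e^2\}\le\frac{4E}\Delta .
\end{equation}

Since $\pi\ge(1-e-b_s)\psi/W$, the total variation distance between $\pi(\cdot|s)$ and $\psi(\cdot|s)$ is at most $(b_s+e^2)/W\le b_s^\pi+\frac43e^2$. Hence
\[
A^\pi(s,\psi)=\sum_a\big(\psi(a|s)-\pi(a|s)\big)Q^\pi(s,a)\ge c_s-\frac\Delta{16}\Big(b_s^\pi+\frac43e^2\Big)\ge\frac{15}{16}c_s-\frac{e^2}{12}.
\]
So the integrand in \eqref{eq:dir}, with $\pi'=\psi$, is at least $\frac12c_s-\frac{2e^2}{1-\gamma}$. As $\beta\ge2C_\mu/(1-\gamma)^2$, we obtain
\[
\ip{G(X)}{Y-X}=\ip{\nabla F(X)}{Y-X}\ge\tfrac12E_V+p(X)\ge\tfrac12E .
\]
The matrix $G(X)$ is diagonal, because $F$ depends only on the diagonal of $X$. The Cauchy--Schwarz inequality and \eqref{eq:chi} give $E^2/4\le\tr(G(X)^2X)\cdot4E/\Delta$, which is the claim.\qed

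\section{Discussion}\label{sec:disc}

We have shown that a small fixed linear perturbation of an overparameterized Hadamard parameterization makes small-step gradient ascent a polynomial-time method for reaching a small Frank--Wolfe gap, uniformly over objectives of given smoothness. In RL, under bounded features and concentrability, this gives a guarantee with function approximation and sampled gradients that has no trajectory-dependent constant.

The bounds are far too large to guide practice, and we have not optimized them. The step size and the number of squares both depend on the target accuracy. We do not know whether a step size of order $1/L$ suffices, or whether a single perturbed square suffices when the objective is fixed before the draw. Finally, the proof needs the update to be linear in $\theta$ once the matrices $H_k$ are given, so nonlinear function approximation would require a further idea.

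\end{document}
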